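# A Safeguarded dlADMM for Neural Network Training: Convergence for Every Penalty, without Coercivity, at a Generically Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep learning ADMM (dlADMM) of Wang, Li and Zhao trains a neural network by backward and forward sweeps over its layers. Its convergence theorem has three limitations: 1) it assumes coercivity, which fails whenever there is a hidden layer, and a continuity property that fails for the ReLU; 2) it needs a large penalty; and 3) it gives only critical limit points and a rate $o(1/k)$. We show that dlADMM can converge to a noncritical point of a ReLU problem. We then add two safeguards that keep the order of the cost per iteration. With regularized weights and unregularized biases, for every penalty and every initialization, the whole sequence converges to a directionally stationary point of the same relaxed problem. Boundedness of the iterates is proved, although the level sets are unbounded. The rate improves to $o(1/k^2)$, and the exponent 2 is optimal under our assumptions. For piecewise affine activations, the square or cross-entropy loss, and weight decay toward almost any center, convergence is linear from every initialization.

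## 1 Introduction

Splitting methods train a neural network by treating the output of each layer as a separate variable. The nested problem then breaks into simple subproblems, and nonsmooth activations can be handled by exact minimization. A well-known example is the dlADMM algorithm [1], [2], which applies the Alternating Direction Method of Multipliers (ADMM) to a relaxed training problem without inverting matrices.

The main result of [1] (Theorems 2 and 3 there) has three hypotheses. The objective is coercive, the subproblems for the hidden pre-activations have continuous solution maps, and the penalty satisfies $\rho>2H$, where $H$ is the Lipschitz constant of the loss gradient. It concludes that limit points exist and are critical, and that the smallest squared increment $c_k$ up to iteration $k$ is $o(1/k)$. Three difficulties remain.

**1. The hypotheses fail for neural networks.** Biases are not regularized in [1]. If all weights are zero, the objective of a forward pass does not depend on the first bias, so it is never coercive when there is a hidden layer. For the ReLU, the solution map is also discontinuous, and this can destroy the conclusion (Section 5.1).

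**2. The penalty must be large.** The multilayer perceptron (MLP) experiments in [1] use penalties as small as $10^{-6}$, far outside the range of the theorem.

**3. The rate is slow.** Later analyses obtain linear rates, but they assume a suitable Łojasiewicz exponent or local curvature.

We address all three by adding a proximal term to one subproblem and one scalar test to the line search. Our contributions are as follows.

- We prove that the iterates are bounded, have finite length, and converge to a directionally stationary point. Neither coercivity of the objective nor continuity of a solution map is assumed.
- The result holds for every $\rho>0$. The additional test can be omitted when $\rho\ge1.4H$.
- We prove $c_k=O(k^{-2-2\alpha})$ for some $\alpha>0$, and show that no single $\alpha$ works for all problems.
- We prove linear convergence for almost every center of the weight decay. The depth, widths, inputs and initialization are arbitrary. The limit may be non-isolated and may lie on kinks of the activation.
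- We give an explicit run of the original dlADMM that converges to a noncritical point.

Like [1], we study the relaxed problem; Corollary 1 relates the limit to the unrelaxed one. We need coercive regularizers on the weights and Lipschitz piecewise polynomial activations, so the exact sigmoid is not covered.

Section 2 reviews related work and Section 3 states the algorithm. Section 4 gives the convergence results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the supplementary materials.

## 2 Related Work

**Alternating minimization for deep learning.** Layerwise splitting goes back to [3], [4]. Zeng et al. proved whole-sequence convergence of block coordinate descent [5], and of an ADMM for the unrelaxed problem with bounded smooth activations [6]. Both papers absorb the biases into the weights. Xu, Bao and Xing [7] and Xu, Li and Xing [8] derive rates from the Łojasiewicz exponent. The latter paper is the closest to ours. It treats a proximal ADMM for a relaxed residual network with bounded analytic activations, no biases and a lower bound on the penalty, and its rate is linear if the exponent is $1/2$. The accelerated methods [9], [10] use another relaxation and assume coercivity. For unrelaxed nonsmooth networks, the double-loop methods [11]–[13] have stationary accumulation points. Our proximal pre-activation step also appears in [13], where the biases and pre-activations are regularized to obtain compact level sets.

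**ADMM for nonconvex problems.** The standard analyses [14], [15] use a large penalty to control dual ascent. The recent nonsmooth theory [16] also uses a large penalty, together with bounded level sets. We instead add a dual tracking error to the objective. This type of Lyapunov function comes from the analysis of gradient descent-ascent [17], [18].

**Łojasiewicz inequalities and genericity.** We build on the inequality of [21] and the finite-length arguments of [19], [20], which start from a bounded sequence. Our slope bound loses a factor $1+\|x\|$, as in Cerami's compactness condition, and we show that this still forces boundedness. Generic linear perturbations of all variables are known to remove degeneracy [22]. We perturb only the weights, so the flat directions of the biases persist. Working piece by piece is in the spirit of [23], and the passage from a Morse–Bott property to the exponent $1/2$ is classical [24].

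## 3 The Safeguarded dlADMM Algorithm

### 3.1 The MLP Problem

There are $L\ge2$ layers and $N$ samples, stored as columns. Norms are Frobenius norms, and $\mathbf 1\in\mathbb R^N$ is the all-ones vector.

| Notation | Description |
|---|---|
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l\in\mathbb R^{n_l}$ | Weights and biases of layer $l$ |
| $z_l,a_l\in\mathbb R^{n_l\times N}$ | Pre-activations and outputs; $a_0$ is the fixed input |
| $f_l$ | Activation, applied entrywise |
| $R$ | Loss, with the labels suppressed |
| $\Omega_l$ | Regularizer of $W_l$ |

**Problem 1 (MLP Training).** Minimize $R(z_L)+\sum_{l\le L}\Omega_l(W_l)$ subject to $z_l=W_la_{l-1}+b_l\mathbf 1^T$ for $l\le L$ and $a_l=f_l(z_l)$ for $l<L$.

Let $x$ collect all variables except $z_L$. For $l<L$ put
$$r_l=z_l-W_la_{l-1}-b_l\mathbf 1^T,\qquad e_l=a_l-f_l(z_l),$$
and put $v=W_La_{L-1}+b_L\mathbf 1^T$. For $\nu>0$ let
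$$G(x)=\sum_{l\le L}\Omega_l(W_l)+\frac\nu2\sum_{l<L}\big(\|r_l\|^2+\|e_l\|^2\big).$$

**Problem 2 (Problem 4 of [1]).** Minimize $G(x)+R(z_L)$ subject to $z_L=v(x)$.

Equivalently, we minimize $F(x)=G(x)+R(v(x))$. The augmented Lagrangian is
$$L_\rho(x,z_L,u)=G(x)+R(z_L)+\langle u,z_L-v\rangle+\frac\rho2\|z_L-v\|^2,$$
and we write $\phi=L_\rho-R(z_L)-\sum_l\Omega_l(W_l)$.

### 3.2 The Updates

The order of the updates is that of [1]. We write $v^k=v(x^k)$.

**Algorithm 1.** Choose $\rho,\gamma,\eta>0$ and any $(x^0,z_L^0,u^0)$. For $k=0,1,\dots$:

1. Set $\bar z_L^{k+1}=\arg\min_z L_\rho(x^k,z,u^k)$.
2. *Backward sweep.* Update $b_L,W_L$, and then $a_l,z_l,b_l,W_l$ for $l=L-1,\dots,1$. Call the result $\bar x^{k+1}$.
3. *Forward sweep.* Update $W_l,b_l,z_l,a_l$ for $l=1,\dots,L-1$, and then $W_L,b_L$. Call the result $x^{k+1}$.
4. Set $z_L^{k+1}=\arg\min_zL_\rho(x^{k+1},z,u^k)$.
5. Set $u^{k+1}=u^k+\rho(z_L^{k+1}-v^{k+1})$.

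During the sweeps $(z_L,u)=(\bar z_L^{k+1},u^k)$, and each update uses the latest values of the other blocks. The symbol $\delta$ denotes the change caused by one update.

**1. Update of $W_l$, $b_l$ and $a_l$.** For such a block $w$, set
$$w^+=\arg\min_{w'}\ \langle\nabla_w\phi,w'-w\rangle+\frac t2\|w'-w\|^2+\Omega_w(w'),\tag{1}$$
where $\Omega_w=\Omega_l$ if $w=W_l$, and $\Omega_w=0$ otherwise. The parameter $t$ starts anywhere in a fixed interval $[t_0,t_1]\subset(0,\infty)$. It is multiplied by a fixed $\chi>1$ until
$$\phi(w^+)\le\phi(w)+\langle\nabla_w\phi,\delta w\rangle+\frac t2\|\delta w\|^2\tag{2}$$
and
$$\gamma\|\delta v\|^2\le t\|\delta w\|^2.\tag{3}$$
Test (2) is the one in [1]. Test (3) is the first safeguard, and it concerns only $a_{L-1}$, $W_L$ and $b_L$.

The quantities $r_j,e_j,v$ are affine in $w$, so (2) is equivalent to
$$\nu\sum_{j<L}\big(\|\delta r_j\|^2+\|\delta e_j\|^2\big)+\rho\|\delta v\|^2\le t\|\delta w\|^2.\tag{4}$$
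Hence (3) is redundant when $\gamma\le\rho$. Let $\Lambda$ be $\|a_{l-1}\|^2$, $N$, or $1+\|W_{l+1}\|^2$ for $w=W_l$, $b_l$, or $a_l$, respectively. Both tests hold once $t\ge\max(\nu,\rho,\gamma)\Lambda$. The accepted value therefore satisfies
$$t_0\le t\le\max\{t_1,\ \chi\max(\nu,\rho,\gamma)\Lambda\}.\tag{5}$$

**2. Update of $z_l$ for $l<L$.** Take any
$$z_l^+\in\arg\min_{z}\ \phi(z)+\frac\eta2\|z-z_l\|^2.\tag{6}$$
The proximal term is the second safeguard; [1] has $\eta=0$. The problem separates over entries. For the ReLU, let $p,a,z$ be corresponding entries of $W_la_{l-1}+b_l\mathbf 1^T$, $a_l$ and $z_l$. The solution is the better of
$$\min\Big\{0,\frac{\nu p+\eta z}{\nu+\eta}\Big\}\qquad\text{and}\qquad\max\Big\{0,\frac{\nu(p+a)+\eta z}{2\nu+\eta}\Big\}.$$

## 4 Convergence Analysis

Section 4.1 lists the assumptions. Section 4.2 states four properties and derives the convergence theorems from them. The letters $C,c$ denote positive constants that may change between lines. They may depend on the problem and the run, but not on $k$.

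### 4.1 Assumptions

**Assumption 1 (Activations).** Each $f_l:\mathbb R\to\mathbb R$ is Lipschitz and piecewise polynomial, with finitely many breakpoints.

Examples are the ReLU, leaky ReLU, hard tanh and hard swish. Such a function is affine on its unbounded pieces.

**Assumption 2 (Regularizers and Loss).**

(a) Each $\Omega_l$ is real-valued, convex, coercive and semialgebraic.

(b) $R$ is convex and bounded below, and $\nabla R$ is $H$-Lipschitz with $H>0$. Moreover, $R$ is semialgebraic or real analytic.

(c) There is a subspace $K\subset\mathbb R^{n_L}$ such that $R(v+m\mathbf 1^T)=R(v)$ for all $v$ and all $m\in K$, and $m\mapsto R(m\mathbf 1^T)$ is coercive on $K^\perp$.

Part (a) covers weight decay and the $\ell_1$ and group norms. The square and Huber losses satisfy (b) and (c) with $K=\{0\}$. The softmax cross-entropy satisfies them when every class occurs in the data: take $K$ to be the constant vectors, and note that $R(m\mathbf 1^T)\ge\max_jm_j-\min_jm_j$. If a class is absent, the derivative in its bias is always positive, so no critical point exists.

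**Assumption 3 (Line Search).**
$$\frac\gamma6>H-\rho+\frac{2H^3}{\rho(\rho+H)}.$$

This places no restriction on $\rho$. For $\gamma=12H^2/\rho$ it reduces to $2H^2>H^2-\rho^2$, which always holds. A small penalty is thus paid for by shorter steps in three blocks. If $\rho\ge1.4H$, the assumption holds with $\gamma=\rho$, that is, with the line search of [1].

### 4.2 Key Properties

We measure stationarity in centered coordinates. Put $P=I-\mathbf 1\mathbf 1^T/N$ and replace $b_l$ by $m_l=b_l+W_la_{l-1}\mathbf 1/N$. Then
$$W_la_{l-1}+b_l\mathbf 1^T=W_la_{l-1}P+m_l\mathbf 1^T.$$
This change of variables and its inverse are polynomial. It is used only in the analysis.

Let $\pi_l=-\nu r_l$ for $l<L$, and let $\pi_L=\nabla R(v)$. Call an entry of a hidden $z_l$ *free* if it is not a breakpoint of $f_l$. The *slope* $S(x)$ is the Euclidean norm of the following quantities, taken over all layers where they are defined:
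$$\begin{gathered}\operatorname{dist}\big(0,\partial\Omega_l(W_l)+\pi_lPa_{l-1}^T\big),\qquad \pi_l\mathbf 1,\qquad \nu e_l+W_{l+1}^T\pi_{l+1}P,\\ \text{the free entries of }\ \nu\big(r_l-f_l'(z_l)\circ e_l\big).\end{gathered}\tag{7}$$
Here $\circ$ is the entrywise product. These quantities come from differentiating $F$ in $W_l$, $m_l$, $a_l$ and the free entries of $z_l$.

Let $D_k$ be the sum of $t\|\delta w\|^2$ over all updates in the two sweeps of iteration $k$, with $t=\eta$ for the updates (6). Define
$$\epsilon_k=\|u^k+\nabla R(v^k)\|,\qquad\Delta_k=(D_k+\epsilon_k^2)^{1/2},\qquad M_k=1+\|x^k\|.$$
Finally, put $X^k=(x^k,z_L^k,u^k)$ and $\bar X^{k+1}=(\bar x^{k+1},\bar z_L^{k+1},u^k)$.

**Property 1 (Boundedness up to Shifts).** For each $B\in\mathbb R$, the quantities $W_l,r_l,e_l,\pi_l$ are bounded on $\{F\le B\}$. There is also a bounded set $\mathcal X_B$ such that every $x$ with $F(x)\le B$ has a partner $x'\in\mathcal X_B$ with $F(x')=F(x)$ and $S(x')=S(x)$.

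**Property 2 (Sufficient Descent).** There is $\beta>0$ such that $V_k=F(x^k)+\beta\epsilon_k^2$ satisfies
$$V_k-V_{k+1}\ge c\Delta_k^2.$$
Moreover, $\epsilon_{k+1}\le C\Delta_k$, and every point visited in the sweeps of iteration $k$ is within $C\Delta_k$ of $x^k$. For $k\ge1$,
$$\|\bar X^{k+1}-X^k\|+\|X^{k+1}-\bar X^{k+1}\|\le C(\Delta_{k-1}+\Delta_k).\tag{8}$$

**Property 3 (Slope Bound).** $S(x^{k+1})\le CM_k\Delta_k$.

The proof of boundedness depends on $M_k$ appearing here only to the first power.

**Property 4 (Uniform Łojasiewicz Inequality).** For each $F^*\in\mathbb R$ there are $\theta\in[1/2,1)$, $\varepsilon\in(0,1]$ and $C$ such that
$$|F(x)-F^*|^\theta\le C\,S(x)\qquad\text{whenever }|F(x)-F^*|\le\varepsilon.$$

This inequality holds without any bound on $x$.

**Theorem 1.** Assumptions 1–3 imply Properties 1–4.

The proof is in the supplementary materials. The main convergence theorem follows from these properties.

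**Theorem 2 (Global Convergence).** Let $\rho,\nu,\eta>0$, and let Assumptions 1–3 hold. From any initialization, $\sum_k\|X^{k+1}-X^k\|<\infty$. The limit $X^*=(x^*,z_L^*,u^*)$ satisfies
$$z_L^*=v(x^*),\qquad u^*=-\nabla R(z_L^*),\qquad F'(x^*;h)\ge0\ \text{ for every direction }h.$$
In particular, $0\in\partial L_\rho(X^*)$.

*Proof.* The sequence $V_k$ is nonincreasing and bounded below, so it has a limit $F^*$. Property 2 gives $\Delta_k\to0$, and hence $F(x^k)\to F^*$. Put $E_k=V_k-F^*\ge0$, and take $\theta$ from Property 4. We consider only large $k$, so that Property 4 applies and $E_k,\epsilon_{k+1}\le1$. Since $2\theta\ge1$, Properties 2–4 give
$$E_{k+1}^\theta\le|F(x^{k+1})-F^*|^\theta+\beta^\theta\epsilon_{k+1}^{2\theta}\le CM_k\Delta_k.\tag{9}$$

*Step 1: a weighted length bound.* Let $\zeta_k=E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge0$. We claim that
$$\Delta_k\le CM_k\zeta_k.\tag{10}$$
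We may assume $\Delta_k>0$, and so $E_k>0$. If $E_{k+1}\ge E_k/2$, concavity and (9) give
$$\zeta_k\ge(1-\theta)E_k^{-\theta}(E_k-E_{k+1})\ge\frac{c\Delta_k^2}{M_k\Delta_k}.$$
If $E_{k+1}<E_k/2$, then $\zeta_k\ge(1-2^{\theta-1})E_k^{1-\theta}\ge cE_k^{1/2}\ge c\Delta_k$. This proves (10).

*Step 2: boundedness and convergence.* By Property 2 and (10),
$$M_{k+1}\le M_k+C\Delta_k\le M_k(1+C\zeta_k).$$
The series $\sum\zeta_k$ telescopes, so $M_k$ is bounded. Summing (10) now gives
$$\sum_{j\ge k}\Delta_j\le CE_k^{1-\theta}.\tag{11}$$
By (8), $X^k$ has finite length. All intermediate points of the sweeps also tend to $x^*$. The dual update gives $z_L^*=v(x^*)$, and $\epsilon_k\to0$ gives $u^*=-\nabla R(z_L^*)$.

*Step 3: stationarity.* Property 3 now gives $S(x^k)\to0$. The first three groups in (7) pass to the limit, since $\partial\Omega_l$ has a closed graph. At $x^*$ we get $\pi_l\mathbf 1=0$, hence $\pi_lP=\pi_l$, and therefore
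$$0\in\partial\Omega_l(W_l)+\pi_la_{l-1}^T,\qquad \nu e_l+W_{l+1}^T\pi_{l+1}=0.$$
These are the stationarity conditions of $F$ in $b_l$, $W_l$ and $a_l$, in the original coordinates. Passing to the limit in (6) shows that $z_l^*$ minimizes $F+\frac\eta2\|z_l-z_l^*\|^2$ with the other blocks fixed at $x^*$. Thus $F'(x^*;h)\ge0$ whenever $h$ lies in one block.

For a general $h$,
$$F'(x^*;h)=\ell(h)+\sum_{l\le L}\Omega_l'(W_l^*;h_{W_l})-\nu\sum_{l<L}\langle e_l^*,f_l'(z_l^*;h_{z_l})\rangle$$
with $\ell$ linear. This is the sum of the blockwise directional derivatives, so it is nonnegative.

Finally, the directional derivative of $L_\rho$ at $X^*$ along $(h,h_z,h_u)$ equals $F'(x^*;h)$. Since $L_\rho$ is locally Lipschitz, $0$ is a Fréchet subgradient at $X^*$, and hence a limiting subgradient. ∎

For the rates, define
$$c_k=\min_{0\le i\le k}\big(\|\bar X^{i+1}-X^i\|^2+\|X^{i+1}-\bar X^{i+1}\|^2\big).$$
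This is at least the quantity $c_k$ of [1, Theorem 3], which omits $u$ and the hidden $z_l$.

**Theorem 3 (Convergence Rate).** For every run in Theorem 2 there is $\alpha>0$ such that
$$\|X^k-X^*\|=O(k^{-\alpha}),\qquad|F(x^k)-F(x^*)|=O(k^{-1-2\alpha}),\qquad c_k=O(k^{-2-2\alpha}).$$

For the usual ReLU models the rate is generically linear. We use the following condition on the loss:
$$R\text{ is real analytic, and }\ \nabla^2R(v)d=0\ \text{ implies }\ \nabla R(v+sd)=\nabla R(v)\text{ for all }s\in\mathbb R.\tag{12}$$
The square loss satisfies (12) because its Hessian is invertible. The softmax cross-entropy satisfies it because the kernel of its Hessian consists of the shifts that add a constant to all logits of each sample.

**Theorem 4 (Generic Linear Convergence).** Let the $f_l$ be continuous and piecewise affine with finitely many pieces. Let $R$ satisfy Assumption 2(b), (c) and (12). Fix $\nu>0$, $\lambda_l>0$ and $\mu_l\ge0$, and let
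$$\Omega_l(W_l)=\frac{\lambda_l}2\|W_l-A_l\|^2+\mu_l\|W_l\|_1.$$
There is a Lebesgue null set $\mathcal N$ of centers $A=(A_1,\dots,A_L)$ such that, for $A\notin\mathcal N$, Property 4 holds with $\theta=1/2$ for every $F^*$. For such $A$, every run of Algorithm 1 under Assumption 3 has a $q\in(0,1)$ with
$$\|X^k-X^*\|+|F(x^k)-F(x^*)|+c_k=O(q^k).$$
The set $\mathcal N$ does not depend on $\rho,\gamma,\eta$, the line search or the initialization.

Thus convergence is linear with probability one if $A$ has a density. One may take an arbitrarily small random center, or let the weights decay toward their random initial values.

The last result measures the effect of the relaxation.

**Corollary 1.** In Theorem 2, let $x^0$ be a forward pass, so that $r_l=e_l=0$, and let $u^0=-\nabla R(v^0)$. Then the limit violates the constraints of Problem 1 by at most $C/\nu$, with $C$ independent of $\nu,\rho,\gamma,\eta$.

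These three results are proved in the supplementary materials.

## 5 Examples

All examples have $L=2$, $n_0=n_1=n_2=1$, $N=2$, $\nu=1$ and the ReLU activation.

### 5.1 The Original dlADMM Can Converge to a Noncritical Point

**Proposition 1.** Let $\rho=1$ and let $H>0$ be arbitrary. There is a problem satisfying Assumptions 1 and 2 on which a run of the original dlADMM ($\eta=0$, without test (3)) converges to a point with $\nabla_{b_1}L_\rho=-1$. Every subproblem in the run has a unique solution.

Since $H$ is arbitrary, no lower bound on $\rho/H$ prevents this, and neither does any tie-breaking rule.

*Proof.* Take $a_0=(1,-1)$, $\Omega_1(W)=\frac23W^2$ and $\Omega_2(W)=4|W-1|$. Let $\psi$ be the Huber function, equal to $Hs^2/2$ for $|s|\le1/H$ and to $|s|-1/(2H)$ otherwise. Set $R(v)=\psi(v_1-Y)+\psi(v_2+Y)$ with $Y=2+1/H$. Then $\nabla R=(-1,1)$ on $[-2,2]^2$.

The scalar $z_1$-subproblem minimizes $(z-p)^2+(a-\max\{z,0\})^2$. If $p<0$ and $a<0$, its unique solution is $p$. If $p<0<p+a$, the candidates are $p$ and $(p+a)/2$, with values $a^2$ and $(a-p)^2/2$. Put $T=p+(\sqrt2-1)a$. The unique solution is $p$ if $T<0$, and $(p+a)/2$ if $T>0$. In particular, the solution map is discontinuous.

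Use $t=2$ in all updates (1). While $W_2=1$, this is the exact curvature of $\phi$ in each of $W_1,b_1,a_1,b_2$, so (2) holds for those blocks. It also holds for $W_2$, which will not move. With $s_k=(3/5)^k/100$, we show that the following is a run:
$$W_1^k=-4s_k,\qquad b_1^k=\sqrt2-2,\qquad z_1^k=(\sqrt2-1+3s_k,\ \sqrt2-2+4s_k),$$
$$a_1^k=(\sqrt2+9s_k,\,-1),\qquad W_2^k=1,\qquad b_2^k=-\tfrac92s_k,\qquad z_2^k=v^k,\qquad u^k=(1,-1).$$

Write $s=s_k$. Since $v^k\in[-2,2]^2$, step 1 gives $\bar z_2^{k+1}=v^k$. The gradient of $\phi$ with respect to $v$ during the sweeps is then $(-1,1)+v-v^k$.

*Backward sweep.* The gradient in $b_2$ is zero. The gradient in $W_2$ has modulus less than 4. Hence neither block moves. The gradient in $a_1$ is $(6s,0)$, so $a_1$ becomes $(\sqrt2+6s,-1)$. For the first sample, $p=\sqrt2-2-4s$ and $T=(6\sqrt2-10)s<0$. Both entries of $z_1$ are therefore set to their values $p$, and $r_1=0$. So $b_1$ does not move, and $W_1$ is multiplied by $3/5$.

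*Forward sweep.* The block $W_1$ is already optimal. The entries of $r_1$ sum to zero, so $b_1$ does not move. For the first sample we now have $p=\sqrt2-2-2.4s$ and $T=(6\sqrt2-8.4)s>0$. Thus $z_1$ becomes $(\sqrt2-1+1.8s,\ \sqrt2-2+2.4s)$. The gradient in $a_1$ is $(1.2s,0)$, so $a_1$ becomes $(\sqrt2+5.4s,-1)$. The gradient in $W_2$ again has modulus less than 4. The gradient in $b_2$ is $-3.6s$, so $b_2$ becomes $-2.7s$. Finally, $z_2^{k+1}=v^{k+1}$ and $u^{k+1}=u^k$.

These are the claimed values for $s_{k+1}=0.6s$. In the limit $r_1=(1,0)$, so $\nabla_{b_1}L_\rho=-r_1\mathbf 1=-1$. ∎

### 5.2 Limits of the Rates

**The exponent 2 is optimal.** Take $a_0=0$, $\Omega_1(W)=W^{2j}$ with $j\ge2$, $t_0=t_1=t$ and $W_1^0>0$. Then $\phi$ does not depend on $W_1$, and each update of this block solves $w=w^++(2j/t)(w^+)^{2j-1}$. Hence $w$ decreases to zero, and $(w^+)^{2-2j}-w^{2-2j}\to2j(2j-2)/t$. It follows that $W_1^k$ has exact order $k^{-1/(2j-2)}$, and that $c_k\ge ck^{-2-1/(j-1)}$. So no $\alpha>0$ in Theorem 3 works for all problems.

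**Exceptional centers exist.** Take $a_0=0$, $\Omega_l(W)=W^2$ and $R(v)=\frac12\|v-(1,-1)\|^2$. At
$$W_1=0,\quad b_1=-1,\quad z_1=(-1,-1),\quad a_1=(s,-s),\quad W_2=s,\quad b_2=0,$$
we have $F=1+s^4$ and $S=\sqrt6|s|^3$. Thus Property 4 fails with $\theta=1/2$ for this problem, whose center is $A=0$.

## 6 Conclusion

The original dlADMM can converge to a noncritical point of a ReLU problem. With a proximal term and one more line-search test, it converges for every penalty and initialization, even though the biases are unregularized. The rate for $c_k$ improves from $o(1/k)$ to $o(1/k^2)$, and it is linear for almost every center of the weight decay. We do not claim that Assumption 3 is optimal, and the proof gives no explicit value for the linear ratio $q$.

# Supplementary Materials

## Lemmas for the Proofs of Properties

Besides Sard's theorem, we use three published facts.

**Fact A** [26, Theorem 2.1.5]. If $R$ is convex and $\nabla R$ is $H$-Lipschitz, then
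$$R(z)\le R(v)+\langle\nabla R(v),z-v\rangle+\tfrac H2\|z-v\|^2,$$
$$\|\nabla R(z)-\nabla R(v)\|^2\le H\langle\nabla R(z)-\nabla R(v),z-v\rangle.$$
Minimizing the first bound over $z$ gives $\|\nabla R(v)\|^2\le2H(R(v)-\inf R)$.

**Fact B** [21, Theorem 3.1]. Let $h:\mathbb R^n\to\mathbb R$ be continuous and subanalytic. Near each point $p$, we have $|h-h(p)|^\theta\le C\operatorname{dist}(0,\partial h)$ for some $C$ and some $\theta\in[1/2,1)$. Here $\partial$ is the limiting subdifferential. The cited theorem treats critical points; near any other point the distance is bounded away from zero, so $\theta=1/2$ works.

**Fact C** [25]. The zero set of a real analytic map on $\mathbb R^n$ is a countable union of analytic submanifolds.

**Lemma 1.** Let $\kappa=H/(H+\rho)$. If $\nabla R(z)+u+\rho(z-v)=0$, then
$$\|\nabla R(z)-\nabla R(v)\|\le\kappa\|u+\nabla R(v)\|.$$

*Proof.* Put $y=\nabla R(z)-\nabla R(v)$. Then $-(u+\nabla R(v))=y+\rho(z-v)$. By Fact A, the inner product of the right side with $y$ is at least $(1+\rho/H)\|y\|^2$. Apply the Cauchy–Schwarz inequality. ∎

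For a fixed iteration $k$, write $\bar g=\nabla R(\bar z_L^{k+1})$ and $d=v^{k+1}-v^k$. Steps 1, 4 and 5 of the algorithm give
$$\bar g=-u^k-\rho(\bar z_L^{k+1}-v^k),\qquad u^{k+1}=-\nabla R(z_L^{k+1}).$$
Applying Lemma 1 to steps 1 and 4, we obtain
$$\|\bar g-\nabla R(v^k)\|\le\kappa\epsilon_k,\qquad\epsilon_{k+1}\le\kappa\epsilon_k+\kappa H\|d\|.\tag{13}$$
Expanding the square in $L_\rho$ shows that, during the sweeps,
$$L_\rho(x,\bar z_L^{k+1},u^k)=G(x)+\langle\bar g,v-v^k\rangle+\frac\rho2\|v-v^k\|^2+\text{const}.\tag{14}$$

**Lemma 2.** Each update in the sweeps decreases (14) by at least $\frac t2\|\delta w\|^2$. Between any two points visited in the sweeps of iteration $k$, each of $x,r_l,e_l,v$ changes by at most $C\Delta_k$.

*Proof.* The objective in (1) is $t$-strongly convex. Its value at $w$ therefore exceeds its minimum by at least $\frac t2\|\delta w\|^2$. Together with (2), this gives the decrease. For (6), compare $z_l^+$ with $z_l$.

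Every update has $\|\delta w\|\le\Delta_k/\sqrt{\min(t_0,\eta)}$. For an update (1), inequality (4) bounds the changes of $r_l,e_l,v$ by $C\Delta_k$. An update (6) changes only $r_l$ and $e_l$ among these, and by at most $C\|\delta z_l\|$, because $f_l$ is Lipschitz. The number of updates per iteration is fixed. ∎

## Proof of Theorem 1

**Property 1.** Let $F(x)\le B$. Every summand of $F$ is bounded below, so every summand is also bounded above. Hence $W_l,r_l,e_l$ and $R(v)$ are bounded. Fact A then bounds $\pi_L$.

Next, $z_lP$ and $a_lP$ are bounded, by induction on $l$. The matrix $a_0P$ is fixed. If $a_{l-1}P$ is bounded, so is $z_lP=W_la_{l-1}P+r_lP$. Differences between entries in one row of $z_l$ are then bounded. Since $f_l$ is Lipschitz, the same holds for $f_l(z_l)$. Thus $a_lP=f_l(z_l)P+e_lP$ is bounded.

We construct $x'$ in the centered coordinates. Choose $T>0$ with all breakpoints in $(-T,T)$, and consider row $j$ of a hidden $z_l$.

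- If its smallest entry exceeds $T$, translate the row so that this entry equals $T$.
- If its largest entry is below $-T$, translate the row so that this entry equals $-T$.
- Otherwise, leave the row unchanged.

In the first two cases the row stays in one unbounded piece of $f_l$, on which $f_l$ has a constant slope $\sigma$. If the translation is by $s$, also add $s$ to entry $j$ of $m_l$, and add $\sigma s$ to every entry in row $j$ of $a_l$. These changes preserve all $r_l$, $e_l$ and $a_lP$, and they preserve $v$. They also preserve the set of free entries and the derivatives $f_l'$ there. Finally, replace $m_L$ by its projection onto $K^\perp$. By Assumption 2(c), this preserves $R(v)$ and $\nabla R(v)$. The resulting point $x'$ has the same values of $F$ and $S$ as $x$.

At $x'$, each row of $z_l$ has bounded differences, a minimum at most $T$ and a maximum at least $-T$. So $z_l$ is bounded. Then $a_l=f_l(z_l)+e_l$ and $m_l\mathbf 1^T=z_l-W_la_{l-1}P-r_l$ are bounded for $l<L$. By convexity,
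$$2R\big(\tfrac12m_L\mathbf 1^T\big)\le R(v)+R(-W_La_{L-1}P).$$
The right side is bounded and $m_L\in K^\perp$, so Assumption 2(c) bounds $m_L$. All these bounds depend only on $B$ and the problem.

**Property 2.** Summing the decreases in Lemma 2 gives
$$G(x^{k+1})+\langle\bar g,d\rangle+\frac\rho2\|d\|^2+\frac12D_k\le G(x^k).$$
Adding the first inequality of Fact A and using (13), we get
$$F(x^{k+1})-F(x^k)\le\kappa\epsilon_k\|d\|+\frac{H-\rho}2\|d\|^2-\frac12D_k.$$
Put $\omega=\kappa^2H/(1-\kappa)=H^3/(\rho(\rho+H))$. Young's inequality, and convexity of the square applied to (13), give
$$\kappa\epsilon_k\|d\|\le\frac{1-\kappa}{2H}\epsilon_k^2+\frac\omega2\|d\|^2,\qquad\epsilon_{k+1}^2\le\kappa\epsilon_k^2+H\omega\|d\|^2.$$
With $\beta=(1+s)/(2H)$ and $s>0$, it follows that
$$V_{k+1}-V_k\le-\frac{s(1-\kappa)}{2H}\epsilon_k^2+\frac{H-\rho+(2+s)\omega}2\|d\|^2-\frac12D_k.$$
Only six updates can change $v$, namely two each of $a_{L-1}$, $W_L$ and $b_L$. By (3),
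$$\|d\|^2\le6\sum\|\delta v\|^2\le6D_k/\gamma.$$
Assumption 3 lets us choose $s>0$ with $H-\rho+(2+s)\omega<\gamma/6$. This proves the descent inequality.

Lemma 2 gives the bound on the visited points and $\|d\|\le C\Delta_k$. Then (13) gives $\epsilon_{k+1}\le C\Delta_k$. Moreover,
$$\rho\|z_L^{k+1}-v^{k+1}\|=\|u^{k+1}-u^k\|\le\epsilon_{k+1}+H\|d\|+\epsilon_k\le C\Delta_k,$$
$$\rho\|\bar z_L^{k+1}-v^k\|=\|\bar g+u^k\|\le2\epsilon_k.$$
These bounds, with the first also used at iteration $k-1$, prove (8).

**Property 3.** By Property 2, $F(x^k)\le V_0$ for all $k$, and $\Delta_k$ is bounded. By Property 1 and Lemma 2, the weights are bounded at all visited points, and the $a_l$ have norm at most $CM_k$ there. Hence (5) gives $t\le C$ for $b_l$ and $a_l$, and $t\le CM_k^2$ for $W_l$.

For a point $y$ visited in iteration $k$, put
$$\tilde\pi_l(y)=-\nu r_l(y)\quad(l<L),\qquad\tilde\pi_L(y)=\bar g+\rho(v(y)-v^k).$$
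By (14), the gradients at $y$ are
$$\nabla_{W_l}\phi=\tilde\pi_la_{l-1}^T,\qquad\nabla_{b_l}\phi=\tilde\pi_l\mathbf 1,\qquad\nabla_{a_l}\phi=\nu e_l+W_{l+1}^T\tilde\pi_{l+1}.$$
From now on, quantities without an argument are evaluated at $x^{k+1}$. Lemma 2 and (13) give $\|\tilde\pi_l(y)-\pi_l\|\le C\Delta_k$.

Consider the forward update (1) of a block $w$, started from $y$. It satisfies
$$-t\,\delta w\in\nabla_w\phi(y)+\partial\Omega_w(w^{k+1}),\qquad t\|\delta w\|\le\sqrt t\,\Delta_k.$$
In the gradient formulas, replace the quantities at $y$ by those at $x^{k+1}$, and $\tilde\pi_l$ by $\pi_l$. For $b_l$ and $a_l$, the error is at most $C\Delta_k$, because the weights and the $\pi_l$ are bounded. For $W_l$, the error is at most $CM_k\Delta_k$, because $a_{l-1}$ already has its final value. Therefore
$$\|\pi_l\mathbf 1\|\le C\Delta_k,\qquad\|\nu e_l+W_{l+1}^T\pi_{l+1}\|\le C\Delta_k,$$
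$$\operatorname{dist}\big(0,\partial\Omega_l(W_l)+\pi_la_{l-1}^T\big)\le CM_k\Delta_k.$$
The first bound gives $\|\pi_l-\pi_lP\|\le C\Delta_k$. Replacing $\pi_l$ by $\pi_lP$ thus costs at most $CM_k\Delta_k$. This bounds the first three groups in (7).

Let $y'$ be the point just after the forward update of $z_l$. At each free entry of $z_l^{k+1}$, the objective in (6) is differentiable, so at those entries
$$\nu\big(r_l(y')-f_l'(z_l^{k+1})\circ e_l(y')\big)=-\eta\,\delta z_l.$$
Since $f_l'$ is bounded, Lemma 2 bounds the last group in (7) by $C\Delta_k$.

**Property 4.** A *pattern* $\tau$ assigns to each entry of each hidden $z_l$ either a breakpoint of $f_l$ or one of its open polynomial pieces. There are finitely many patterns, and each $x$ has exactly one.

Define $F_\tau$ from $F$, in centered coordinates, as follows. Freeze the entries assigned to breakpoints. At every other entry, replace $f_l$ by the polynomial of the assigned piece. We regard $F_\tau$ as a function on the whole space of the remaining variables. It is the sum of a continuous semialgebraic function and an analytic function, so it is continuous and subanalytic. It is also the sum of $\sum_l\Omega_l$ and a $C^1$ function. Hence, at any $x$ with pattern $\tau$,
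$$F(x)=F_\tau(x),\qquad S(x)=\operatorname{dist}(0,\partial F_\tau(x)).$$

Take $B=F^*+1$. Let $\mathcal B_\tau$ be a closed ball containing the coordinates of all points of $\mathcal X_B$ with pattern $\tau$. Cover the compact set $\mathcal B_\tau\cap\{F_\tau=F^*\}$ by finitely many open neighborhoods from Fact B. On the rest of $\mathcal B_\tau$, the function $|F_\tau-F^*|$ has a positive lower bound.

Choose $\varepsilon\in(0,1]$ below these bounds for all $\tau$. Let $\theta$ and $C$ be the largest of the finitely many exponents and constants. The inequality of Property 4 then holds on $\mathcal X_B$. Property 1 transfers it to every $x$ with $|F(x)-F^*|\le\varepsilon$. ∎

## Proof of Theorem 3

Since $M_k$ is bounded, (9) and Property 2 give, for large $k$,
$$E_{k+1}^{2\theta}\le C(E_k-E_{k+1}).\tag{15}$$
From (8), (11) and Property 2 we also have
$$\begin{gathered}\|X^k-X^*\|\le CE_{k-1}^{1-\theta},\qquad|F(x^k)-F^*|\le E_k+\beta\Delta_k^2\le CE_k,\\ k\,c_{2k}\le C\sum_{j\ge k}\Delta_j^2\le CE_k.\end{gathered}\tag{16}$$
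Here $F^*=F(x^*)$ by continuity. If some $E_k$ vanishes, (16) finishes the proof.

Otherwise, we may increase $\theta$ in Property 4 so that $\theta>1/2$. Consider large $k$, with $E_k\le1$. If $E_{k+1}\ge E_k/2$, then convexity and (15) give
$$E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)E_k^{-2\theta}(E_k-E_{k+1})\ge c.$$
If $E_{k+1}<E_k/2$, the same difference is at least $2^{2\theta-1}-1$. Summing gives $E_k=O(k^{-1/(2\theta-1)})$.

Put $\alpha=(1-\theta)/(2\theta-1)$, so that $1/(2\theta-1)=1+2\alpha$. The three rates follow from (16) and the monotonicity of $c_k$. ∎

## Proof of Theorem 4

For fixed weights and a fixed pattern, the residuals and the output are affine in all remaining variables. The next lemma shows that it then suffices to perturb the weights.

**Lemma 3.** Let
$$h(w,\xi)=h_0(w)+\Psi\big(Q(w)\xi+q_0(w)\big),\qquad(w,\xi)\in\mathbb R^{n}\times\mathbb R^{n'},$$
where $h_0,Q,q_0$ are polynomial, and $\Psi$ is convex and satisfies (12). For almost every $g\in\mathbb R^n$, the function $h_g=h-\langle g,w\rangle$ has the following property. Near every point $p$,
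$$|h_g-h_g(p)|^{1/2}\le C\|\nabla h_g\|$$
for some constant $C$ depending on $p$.

*Proof.* By Fact C, the set $\Sigma=\{\nabla_\xi h=0\}$ is a countable union of analytic submanifolds $\Sigma_i$. Let $\Gamma=\nabla_wh$. By Sard's theorem, almost every $g$ is a regular value of every restriction $\Gamma|_{\Sigma_i}$. Fix such a $g$.

The claim is immediate at a noncritical point. So let $p=(w,\xi)$ be critical for $h_g$. Then $p\in\Sigma_i$ for some $i$, and $\Gamma(p)=g$. Write $Z=\ker\nabla^2h(p)$.

*Step 1: kernel vectors have no weight component.* For $y$ tangent to $\Sigma_i$ at $p$, differentiating $\nabla_\xi h=0$ gives
$$\nabla^2h(p)y=(D\Gamma(p)y,\,0).$$
Since $g$ is a regular value, these vectors fill $\mathbb R^n\times\{0\}$. The kernel of a symmetric matrix is orthogonal to its range, so $Z\subset\{0\}\times\mathbb R^{n'}$. This inclusion is trivial if $n=0$.

*Step 2: all of $p+Z$ is critical.* Let $(0,\dot\xi)\in Z$. Then
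$$\langle Q(w)\dot\xi,\ \nabla^2\Psi\,Q(w)\dot\xi\rangle=0,$$
where $\nabla^2\Psi$ is evaluated at $Q(w)\xi+q_0(w)$. This Hessian is positive semidefinite, so it annihilates $Q(w)\dot\xi$. By (12), $\nabla\Psi$ keeps the same value along the line $(w,\xi+s\dot\xi)$.

By the chain rule, $\nabla h_g$ is therefore an affine function of $s$ on that line. Its value at $s=0$ is zero. Its derivative there is $\nabla^2h(p)(0,\dot\xi)=0$. Hence $\nabla h_g$ vanishes on $p+Z$, and $h_g=h_g(p)$ on $p+Z$.

*Step 3: the inequality.* Write a point near $p$ as $p'+y$, with $p'\in p+Z$ and $y\perp Z$. Then
$$\nabla h_g(p'+y)=\int_0^1\nabla^2h(p'+sy)\,y\,ds.$$
The matrix $\nabla^2h(p)$ is injective on $Z^\perp$, and $\nabla^2h$ is continuous. So $\|\nabla h_g(p'+y)\|\ge c\|y\|$ in a small neighborhood of $p$. Taylor's formula at $p'$ gives $|h_g(p'+y)-h_g(p)|\le C\|y\|^2$. The two estimates prove the lemma. ∎

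We now prove Theorem 4. Refine the patterns so that they also record the sign $-$, $0$ or $+$ of each weight. In the definition of $F_\tau$, also freeze the zero weights, and replace $\|W_l\|_1$ by the linear form given by the signs. At any $x$ with refined pattern $\tau$,
$$F(x)=F_\tau(x),\qquad\|\nabla F_\tau(x)\|\le S(x).\tag{17}$$
The inequality holds because $\partial\Omega_l$ is a product over entries, and we have only dropped the components of the zero weights.

Let $w$ collect the unfrozen weights. Let $\xi$ collect the $m_l$, the $a_l$ and the unfrozen entries of the $z_l$. The pieces of $f_l$ are affine, so in $F_\tau$ we have
$$(r,e,v)=Q(w)\xi+q_0(w)$$
with $Q$ and $q_0$ polynomial. The function
$$\Psi(r,e,v)=\frac\nu2\big(\|r\|^2+\|e\|^2\big)+R(v)$$
is convex and inherits (12) from $R$.

Up to an additive constant, $F_\tau$ is thus a function $h_g$ as in Lemma 3. Here $h$ does not depend on $A$, and $g$ consists of the entries of $\lambda_lA_l$ at the unfrozen weights. By Fubini's theorem, the centers $A$ for which $g$ is exceptional form a null set. Let $\mathcal N$ be the union of these sets over the finitely many refined patterns. Its definition does not involve the algorithm.

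For $A\notin\mathcal N$, repeat the covering argument for Property 4, using Lemma 3 in place of Fact B, together with (17). This gives Property 4 with $\theta=1/2$ for every $F^*$. Inequality (15) then reads $E_{k+1}\le\frac C{1+C}E_k$ for large $k$, and (16) gives the linear rates. ∎

## Proof of Corollary 1

We have $F(x^*)\le V_0=F(x^0)$, and this number does not depend on $\nu,\rho,\gamma,\eta$. By Assumption 2 and Fact A, $W_l^*$ and $\pi_L^*$ have bounds independent of these parameters.

Stationarity in $a_l$ gives $\nu\|e_l^*\|\le\|W_{l+1}^*\|\,\|\pi_{l+1}^*\|$. For corresponding entries $z,r,e$ of $z_l^*,r_l^*,e_l^*$, directional stationarity gives $\pm r-e\,f_l'(z;\pm1)\ge0$. Hence $|r|\le\operatorname{Lip}(f_l)|e|$, and
$$\|\pi_l^*\|=\nu\|r_l^*\|\le\operatorname{Lip}(f_l)\,\nu\|e_l^*\|.$$
Induction from $l=L-1$ down to $l=1$ bounds $\nu\|e_l^*\|$ and $\nu\|r_l^*\|$ independently of the parameters. The output constraint holds exactly by Theorem 2. ∎
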